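\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\nor}{\operatorname{nor}}

\title{The Price of a Split: Communication Complexity of Factor Modeling for Distributed Matrix-Variate Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many bits are needed to estimate the column loading space of a matrix factor model when the columns of the data are stored on different nodes. Suppose that each node holds $m$ columns and has signal-to-noise ratio $\kappa$ per time point. With strong factors and cross-sectionally independent noise, squared error $\ve$ above the pooled-data limit costs, up to constant factors, $m\log(1/\ve)+1/(\kappa^2\ve)$ bits per node. The second term is the cost of aligning the factor rotations of different nodes. The lower bound covers all interactive protocols, and a one-round polynomial-time procedure attains it. The procedure rests on a nonlinear sketch that recovers the cross-products of nearby subspaces with an error quadratic in their distance. For every linear sketch, the alignment cost is larger by a factor of order $\kappa$. We further express the optimal error for Gaussian factors in terms of the eigenvalues of their temporal covariance. At pooled-data accuracy, the alignment cost is linear in the sample size under short memory, is reduced by a power of $m$ under long memory, and is negligible under unit roots.
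\end{abstract}

\section{Introduction}

Factor models summarize a large panel of time series by a few latent series \citep{bai}. When each observation is a $p\times q$ matrix, the model of \citet{wang} uses one loading matrix $R$ for the rows and another, $C$, for the columns. If all $T$ observations are on one machine, the loadings can be estimated by the $\alpha$-PCA of \citet{chenfan} or the projection method of \citet{yu}. The benchmark for the squared error of the column loading space is then $1/(pT)$.

Large panels are often held by several institutions. When all nodes share the loading space of interest, local estimates can be averaged, as in \citet{fan} and, under privacy constraints, \citet{cen}. When the nodes hold different variables, \citet{gaotsay} send the local factor series to a central server, so each message has length proportional to $T$. For matrix data, \citet{jiang} avoid this cost by using two partitions: a column-wise one for $R$ and a row-wise one for $C$. Their reason is that, if only the column-wise partition is used, the error of the block estimates of $C$ grows with the square of the number of nodes.

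However, data collected by different exchanges or agencies come with one partition, and creating the other means moving almost all of them. It is therefore important to know what accuracy a single partition permits, and at what cost. The obstacle is alignment. Each node can estimate its own rows of $C$ only up to an invertible transformation, and these transformations must be made to agree. If the law of the factors is invariant under rotations, the distribution of the data on one node says nothing about its rotation. That information lies only in the co-movement of different nodes over time.

This paper determines the cost up to constant factors. Let $s$ nodes hold $m=q/s$ columns each, let $\lambda$ be the strength of the factors, and put $\kappa=pm\lambda$. Under the assumptions of Section~3, squared error $\ve\gtrsim1/(pT\lambda)$ requires, and can be attained with, order
\begin{equation}\label{main}
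m\log\frac1\ve+\frac1{\kappa^2\ve}
\end{equation}
bits per node. For stationary pervasive factors ($\lambda=1$), the pooled rate thus costs $m\log(pT)+T/(pm^2)$ bits. The square on $\kappa$ is the main point. One time point carries information of order $\kappa$ about a rotation, so subsampling or randomly projecting the series takes order $1/(\kappa\ve)$ numbers. An optimal bit is worth about $\kappa$ time points. We obtain this gain by writing a rotation as the phase of a complex inner product and magnifying that phase with a tensor power of degree about $\kappa$.

On the information-theoretic side, the closest work is \citet{hadar}. They show that the local risk of estimating a scalar correlation $\rho$ with $B$ bits lies asymptotically between $(1-|\rho|)^2/(2B\ln2)$ and $(1-\rho^2)^2/(2B\ln 2)$. This is a precursor of the factor $\kappa^{-2}$ in \eqref{main}. Their scheme uses a number of independent samples exponential in $B$, and the estimating party holds one of the two samples. Our lower bound uses their divergence inequality and their device of shifting a correlation by common randomness. \citet{rahmani} and \citet{tan} study general and sparse covariance matrices with split variables, and \citet{chenzhang} study regression. These bounds do not capture the gain from strong factors. Our sketch combines three known ideas: recursive tensor sketching \citep{ahle}, phase estimation at doubling frequencies \citep{kitaev,kimmel}, and random Fourier features \citep{rahimi}. To our knowledge, the resulting error bound is new.

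We make three contributions. First, we construct a one-round sketch for aligning subspaces whose error is quadratic in the distance between them. This result needs no statistical model. Second, we prove \eqref{main} with no logarithmic gap, both for private links and, in a modified form, for a shared blackboard. We also show that linear sketches cannot attain it. Third, we describe how the cost depends on the dynamics of the factors, through one formula that covers short memory, long memory and unit roots.

Section~2 describes the model and the procedure, and Section~3 states the main results. Section~4 treats persistent factors, Section~5 concludes, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $x^*$ for the conjugate transpose, and $\nor(x)=x/\|x\|$. The standard basis vectors are $e_b$. For matrices $A,A'$ of full column rank, $\D(A,A')$ is the Frobenius distance between the orthogonal projectors onto their column spaces. The relation $\asymp$ means equality up to constant factors.

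\section{Model and Methodology}

\subsection{Model Setting}

We consider the matrix factor model
\begin{equation}\label{model}
Y_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,
\end{equation}
where $R\in\mathbb R^{p\times k}$, $F_t\in\mathbb R^{k\times r}$, $C\in\mathbb R^{q\times r}$, and $k,r$ are fixed and known. There are $s\ge3$ nodes, and $q=sm$. Node $i$ observes the $p\times m$ blocks $Y_{it}=RF_tC_i^\top+E_{it}$, where $C_i$ is the $i$-th block of $m$ rows of $C$. Stacking over time gives
\[
\mathcal Y_i=GC_i^\top+\cE_i\in\mathbb R^{pT\times m},
\]
where $G$ stacks the matrices $RF_t$. All nodes share $R$, which can be estimated from this partition by averaging projectors \citep{jiang}. We therefore study $C$, with loss $\D^2(\wh C,C)$.

A central server with no data must output $\wh C$. All parties share unlimited randomness. In a \emph{star protocol with $B$ bits}, each node has a private link to the server, and at most $B$ bits cross each link, counting both directions. In a \emph{blackboard protocol with $B$ bits}, at most $B$ bits in total are written on a board that everyone can read. The number of rounds is unrestricted. Who speaks next on a link or board, and when the exchange ends, is determined by its history and the shared randomness.

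\subsection{Estimation Procedure without a Communication Limit}

Node $i$ first applies $\alpha$-PCA with $\alpha=0$. Let $\wh U_i$ be the projector onto the top $k$ eigenvectors of $\sum_tY_{it}Y_{it}^\top$, and $\wh V_i$ the projector onto the top $r$ eigenvectors of $\sum_tY_{it}^\top Y_{it}$. The node denoises its data to
\begin{equation}\label{X}
X_i=(\Phi\otimes\wh U_i)\,\mathcal Y_i\,\wh V_i .
\end{equation}
Here $\Phi$ is a fixed $T\times T$ orthogonal projector of rank $\tau$, which acts as a filter in time. Only Section~4 needs a choice other than $\Phi=I_T$.

Put $N=pT$, and let $P_i$ be the projector onto the column space of $X_i$, enlarged to dimension $r$ if necessary. Using a shared $N\times r$ standard Gaussian matrix $\Omega$, define
\begin{equation}\label{Q}
Q_i=P_i\Omega(\Omega^\top P_i\Omega)^{-1/2},\qquad L_i=X_i^\top Q_i,\qquad M_{ij}=Q_i^\top Q_j .
\end{equation}
The columns of $Q_i$ are orthonormal. The matrix $L_iM_{ij}=X_i^\top Q_j$ is the coefficient in a regression of the data of node $i$ on the factors of node $j$. This suggests estimating the blocks of $C$, in the coordinates of node 1, by
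\begin{equation}\label{Chat}
L_iM_{i1}\quad(i\ge2),\qquad L_1M_{12}M_{32}^{-1}M_{31}\quad(i=1).
\end{equation}
The detour through nodes 2 and 3 avoids the bias from regressing the noise of node 1 on itself. Each $L_i$ is only $m\times r$, but $M_{ij}$ involves the whole series on two different nodes.

\subsection{Estimation Procedure with a Communication Limit}

We estimate $M_{ij}$ from two kinds of sketches, governed by a degree $d=2^{\bar l}$ and an integer $n\ge1$. Each sketch is a list of complex numbers of modulus one. Their real and imaginary parts are rounded at random to an adjacent multiple of $1/100$, without bias and independently across entries and nodes. Each entry then takes 16 bits. All other random objects below are shared.

\paragraph{Phase sketch.} For a unit vector $x\in\mathbb C^N$, define recursively
\begin{equation}\label{tree}
f_0(x)=\nor(W_0x),\quad f_l(x)=\nor\big(W_l[f_{l-1}(x)\otimes f'_{l-1}(x)]\big),\quad w_l(x)=\nor\big(\zeta^\top f_l(x)\big).
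\end{equation}
Here $f'_{l-1}$ is an independent copy of the random map $f_{l-1}$. The matrix $W_l$ has $(l+2)^2$ rows, and $W_l$ and $\zeta$ have independent standard complex Gaussian entries. By construction,
\begin{equation}\label{homog}
w_l(e^{\ii\theta}x)=e^{\ii2^l\theta}w_l(x).
\end{equation}
The sketch of $x$ contains $n_l=96+\lceil n/(\bar l-l+1)^2\rceil$ independent copies of $w_l(x)$, for $l=0,\dots,\bar l$.

Given the sketches of $x$ and $y$, let $\wh z_l$ be the average of the products $\overline{w_l(x)}w_l(y)$, computed from the rounded values. Set $\wh\theta_{-1}=0$, and let $\wh\theta_l$ be the solution of $2^l\theta\equiv\arg\wh z_l\pmod{2\pi}$ closest to $\wh\theta_{l-1}$. We estimate $\arg(x^*y)$ by $\wh\theta_{\bar l}$, truncated to $[-\pi/3,\pi/3]$.

\paragraph{Distance sketch.} For $x\in\mathbb R^N$, the sketch contains $n$ independent copies of $\exp(\ii\sqrt d\,\zeta^\top x)$ with $\zeta\sim\mathcal N(0,I_N)$. Given two sketches, let $\wh h$ be the real part of the average product, formed as above and truncated to $[1/n,1]$. We estimate $\|x-y\|^2$ by $-(2/d)\log\wh h$.

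\paragraph{Reconstruction.} Write $M=M_{ij}$. For $b<b'$, let $x_i=Q_i(e_b+\ii e_{b'})/\sqrt2$. Then
\begin{equation}\label{ident}
v^\top Mv=\|v\|^2-\tfrac12\|Q_iv-Q_jv\|^2,\qquad
M_{bb'}-M_{b'b}=(M_{bb}+M_{b'b'})\tan\arg(x_i^*x_j).
\end{equation}
The first identity, with $v=e_b$ and $v=e_b+e_{b'}$, determines the symmetric part of $M$. The second then determines the antisymmetric part. Substituting the estimates above defines $\wh M_{ij}$.

\begin{algo}[One-round estimation of $C$]\label{alg}\leavevmode
\begin{enumerate}
\item Node $i$ computes $Q_i$ and $L_i$ from \eqref{X} and \eqref{Q}.
\item It sends the distance sketches of all $Q_ie_b$ and $Q_i(e_b+e_{b'})$, and the phase sketches of all $Q_i(e_b+\ii e_{b'})/\sqrt2$.
\item It also sends a rounded version $\wh L_i$ of $L_i$.
\item The server evaluates \eqref{Chat} at $\wh L_i$ and $\wh M_{ij}$, and stacks the blocks into $\wh C$. If the result is undefined or has rank below $r$, it outputs a fixed matrix of rank $r$.
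\end{enumerate}
\end{algo}

One evaluation of $w_l$ takes $O(2^lN)$ operations, so Step 2 takes $O(ndN)$. The proof of Theorem~\ref{upper} specifies $n$, $d$ and the rounding in Step 3, with $nd=O(1/\ve)$.

\section{Theoretical Properties}

Fix $a\ge4$ and $\delta\in(0,1)$. The letters $K$ and $c$ denote positive constants that depend only on $k,r,a,\delta$ and may change from line to line.

\begin{assumption}\label{A1}
(a) The eigenvalues of $R^\top R/p$ and of each $C_i^\top C_i/m$ lie in $[1/a,a]$. (b) The factors are nonrandom, and the eigenvalues of $(r\lambda T)^{-1}\sum_tF_tF_t^\top$ and $(k\lambda T)^{-1}\sum_tF_t^\top F_t$ lie in $[1/a,a]$, where $\lambda$ is given.
\end{assumption}

\begin{assumption}\label{A2}
$E_t=\sum_{u\ge0}\psi_u\Xi_{t-u}$, where the scalars $\psi_u$ satisfy $\sum_u|\psi_u|\le a$. The entries of the matrices $\Xi_t$ are i.i.d., with mean zero, variance one and sub-Gaussian norm at most $a$.
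\end{assumption}

\begin{assumption}\label{A3}
$T\ge\max(p,m,K_0)$, $\lambda\min(p,m)\ge1$, and $\kappa=pm\lambda\ge K_0\log^2s$, where $K_0$ is a sufficiently large constant.
\end{assumption}

Assumption~\ref{A1} makes the factors pervasive on every node and leaves their dynamics free. Random factors that are independent of the noise are covered by conditioning. Stationary factors correspond to $\lambda=1$, and unit roots to $\lambda=T$. Assumption~\ref{A2} allows serial dependence and non-Gaussian noise. It excludes cross-sectional dependence and heteroskedasticity, so it is stronger than the noise conditions of \citet{jiang}. Assumption~\ref{A3} describes long series with a strong local signal, and permits $s$ to grow faster than any power of $\kappa$.

Our first result concerns the sketches alone and uses none of these assumptions.

\begin{theorem}\label{sketch}
Let $P,P_1,\dots,P_s$ be any orthogonal projectors of rank $r$ on $\mathbb R^N$ with $\|P_i-P\|_F\le\eta$ for all $i$. Suppose that $\eta^2\max(d,\log s)\le c$. Then Step 2 of Algorithm~\ref{alg} sends at most $K(n+\log d)$ bits per node. There is an event $\mathcal A$, determined by $\Omega$ and of probability at least $1-\delta$, on which $\|Q_i-Q_j\|_F\le1/2$ for all $i,j$, and
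\[
\E\big[\|\wh M_{ij}-M_{ij}\|_F^2\,1_{\mathcal A}\big]\le\frac{K}{d^2n},\qquad i\ne j.
\]
\end{theorem}

With $d\asymp\eta^{-2}$, the error in $M_{ij}$ is of order $\eta^2/\sqrt n$, whatever the dimension $N$.

Next, write $F_t^\Phi=\sum_u\Phi_{tu}F_u$. We say that the filter has \emph{strength} $\kappa_\Phi$ if $\kappa_\Phi\ge\kappa$ and the eigenvalues of $pm(k\tau\kappa_\Phi)^{-1}\sum_t(F_t^\Phi)^\top F_t^\Phi$ lie in $[1/a,a]$. Under Assumption~\ref{A1}, the filter $\Phi=I_T$ has strength $\kappa$.

\begin{theorem}\label{upper}
Under Assumptions~\ref{A1}--\ref{A3}, let the filter have strength $\kappa_\Phi$, and let
\[
\max\{1/(pT\lambda),\,1/(\tau\kappa_\Phi)\}\le\ve\le1/2 .
\]
Then Algorithm~\ref{alg} can be tuned so that $\PP\{\D^2(\wh C,C)>K\ve\}\le\delta$ and each node sends at most $K\{m\log(1/\ve)+1/(\kappa_\Phi^2\ve)\}$ bits. On a blackboard, $K\{q\log(1/\ve)+1/(\kappa_\Phi^2\ve)\}$ bits in total suffice.
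\end{theorem}

Let $B_{\rm star}(\ve)$ be the least $B$ for which some star protocol with $B$ bits satisfies $\PP\{\D^2(\wh C,C)>\ve\}\le1/4$ for all loadings, factors and noise laws obeying Assumptions~\ref{A1}--\ref{A2}. Define $B_{\rm board}(\ve)$ in the same way for blackboard protocols. The following theorem is our main result.

\begin{theorem}\label{complexity}
Let $r\ge2$ and let Assumption~\ref{A3} hold. For $K/(pT\lambda)\le\ve\le c$,
\[
B_{\rm star}(\ve)\asymp m\log\frac1\ve+\frac1{\kappa^2\ve},\qquad
B_{\rm board}(\ve)\asymp q\log\frac1\ve+\frac1{\kappa^2\ve}.
\]
For $\ve\le c/(pT\lambda)$, both quantities are infinite.
\end{theorem}

A \emph{linear sketch of size $n$} is a protocol in which each node sends $n$ linear functionals of its data, with infinite precision. The functionals may be random and may depend on $R$ and on the column spaces of the $C_i$. They may not depend on the data or on the other unknowns. Examples are subsampling in time, random projections, and Fourier coefficients at preselected frequencies.

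\begin{theorem}\label{linear}
Let $r\ge2$ and let Assumption~\ref{A3} hold. If a linear sketch of size $n\ge1$ satisfies $\PP\{\D^2(\wh C,C)>\ve\}\le1/4$ whenever Assumptions~\ref{A1}--\ref{A2} hold, then $n\ge c/(\kappa\ve)$.
\end{theorem}

\begin{remark}
(i) For $\lambda=1$ and $B\ge Km\log(pT)$, the best squared error with $B$ bits per link has order
\[
\frac1{pT}+\frac{s^2}{p^2q^2B}.
\]
Thus a loss that is quadratic in the number of splits, which \citet{jiang} noted for one estimator, affects every protocol with a fixed budget. It disappears into the pooled rate exactly when $B\gtrsim Ts^2/(pq^2)$. Table~\ref{tab} compares the approaches.

(ii) On private links, interaction saves at most a constant factor. On a blackboard, the alignment cost is paid once instead of once per node.

(iii) The case $p=k=1$ is the vector factor model with a vertical partition. Our lower bound then holds for i.i.d.\ Gaussian observations with a spiked covariance matrix. For $\lambda\ge1$, and under the other conditions above, the cost of PCA with split variables is therefore of order $m\log(1/\ve)+1/(m^2\lambda^2\ve)$ bits per node.
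\end{remark}

\begin{table}[ht]
\centering\small
\caption{Estimation of the column loading space when $\lambda=1$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Partitions & Squared error & Message per node\\
\midrule
dPCA \citep{jiang} & two & $O_p\{s/(pT)+1/q^2\}$ & $qr$ numbers\\
Any linear sketch & one & target $1/(pT)$ & at least $cT/m$ numbers\\
Any star protocol & one & target $1/(pT)$ & at least $c\{m\log(pT)+T/(pm^2)\}$ bits\\
Algorithm~\ref{alg} & one & $O_p\{1/(pT)\}$ & $K\{m\log(pT)+T/(pm^2)\}$ bits\\
\bottomrule
\end{tabular}

\smallskip
\footnotesize The dPCA rate is for $s$ equal row blocks and was proved under weaker noise conditions.
\end{table}

\section{Extension to Long-Memory and Unit-Root Time Series}

Theorem~\ref{complexity} concerns the least favorable factors of a given strength. Persistent factors concentrate their variation in a few temporal directions, and a filter can exploit this. We now find the optimal error for given dynamics.

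\begin{assumption}\label{A4}
The $kr$ scalar series that form $F_1,\dots,F_T$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of the noise. The matrix $\Gamma$ is known, $\lambda=\operatorname{tr}(\Gamma)/T$, and the eigenvalues $\gamma_1\ge\dots\ge\gamma_T$ of $\Gamma$ satisfy $\gamma_1\le a\gamma_{\max(k,r)}$.
\end{assumption}

The last condition keeps the sample second moments of the factors well conditioned. Put $\kappa_t=pm\gamma_t$ and $\kappa_{T+1}=0$, and define
\begin{equation}\label{J}
J(B)=\min_{0\le\tau\le T}\big\{\kappa_1+\dots+\kappa_\tau+B\kappa_{\tau+1}^2\big\}.
\end{equation}
The sum bounds the information about a rotation in the $\tau$ strongest directions. The last term bounds what $B$ bits can extract from the others. Let $\ve_\Gamma(B)$ be the infimum of the $\ve$ for which some star protocol with $B$ bits satisfies $\PP\{\D^2(\wh C,C)>\ve\}\le1/4$ whenever Assumptions~\ref{A1}(a), \ref{A2} and \ref{A4} hold.

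\begin{theorem}\label{spectrum}
Let $r\ge2$ and let Assumptions~\ref{A3}--\ref{A4} hold. For $B\ge Km\log(pT\lambda)$,
\[
\ve_\Gamma(B)\asymp\frac1{pT\lambda}+\frac1{J(B)} .
\]
\end{theorem}

\begin{remark}
(i) Suppose that $\gamma_t\asymp(T/t)^{2\beta}$, the decay associated with a memory parameter $\beta\in[0,1/2)$. Then $\lambda\asymp1$. Balancing the two terms in \eqref{J} gives $J(B)\asymp\kappa T(B\kappa/T)^{(1-2\beta)/(1+2\beta)}$ when $B\kappa\le T$. Together with Lemma~\ref{lower}(b) below, this shows that the pooled rate costs order
\[
m\log(pT)+\frac{T}{p\,m^{2/(1-2\beta)}}
\]
bits per node, with constants depending on $\beta$. The case $\beta=0$ includes stationary AR(1) factors.

(ii) For a random walk, $\gamma_t\asymp(T/t)^2$, and the term $1/J(B)$ is negligible. This conclusion needs neither Gaussianity nor knowledge of $\Gamma$. Suppose that the factors are independent of the noise and that $T^{-1/2}F_{\lfloor Tu\rfloor}$ converges to a matrix Brownian motion with nonsingular covariance. For large $a$ and $T$, Assumption~\ref{A1}(b) then holds with $\lambda=T$ and probability close to one. Theorem~\ref{upper} with $\Phi=I_T$ gives squared error $O_p\{1/(pT^2)\}$ from one partition, using $O\{m\log(pT)\}$ bits per node.
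\end{remark}

\section{Concluding Remarks}

We determined the communication needed to estimate a loading space whose rows are spread over several nodes. One partition and one round are enough for the pooled rate. The cost consists of describing the local loadings and aligning their rotations, and the second part is governed by the squared signal-to-noise ratio and the spectrum of the factors.

The results concern rates. We have not optimized the constants, which are large, or studied the procedure numerically. Our lower bounds use factor laws that are invariant under rotations. For a particular law without this symmetry, local moments may help with alignment, and the exact cost remains open. The optimal rate under cross-sectionally dependent noise is also open, although Theorem~\ref{sketch} continues to apply there.

\section*{Appendix A: Proof of Theorems}
\renewcommand{\theequation}{A\arabic{equation}}\setcounter{equation}{0}

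\subsection*{A.1 Lemmas for the sketches}

\begin{lemma}\label{kernel}
If $x,y$ are unit vectors with $x^*y=\rho e^{\ii\theta}$ and $\rho\in[1/2,1]$, then $\E[\overline{w_l(x)}w_l(y)]=h_l(\rho)e^{\ii2^l\theta}$, where $h_l(\rho)$ is real and
\[
1-h_l(\rho)\le8\sqrt{2^l(1-\rho)},\qquad h_l(\rho)\ge\tfrac12\exp\{-2^{l+9}(1-\rho)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{homog} we may take $\theta=0$. Condition on all random objects in \eqref{tree} except the $2^l$ copies of $W_0$. Then $w_l(x)=\varphi(\xi)$ and $w_l(y)=\varphi(\xi')$ for one function $\varphi$, where $\xi$ and $\xi'$ collect the vectors $W_0x$ and $W_0y$. These are Gaussian vectors with coordinatewise correlation $\rho$. Mehler's formula \citep[Chapter 11]{odonnell} gives $\E[\overline{\varphi(\xi)}\varphi(\xi')]=\sum_{j\ge0}\rho^j\E|\varphi_j(\xi)|^2$, where $\varphi_j$ is the Hermite component of degree $j$. Since $|\varphi|=1$, averaging shows that $h_l$ is a probability generating function. The same argument shows that $\E[f_l(x)^*f_l(y)]$ is real.

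Let $u,u'$ be unit vectors with $z=u^*u'$, and let $W$ be a complex Gaussian matrix with $b\ge2$ rows. Put $g=Wu$ and $g'=Wu'=zg+\sqrt{1-|z|^2}\,g''$, where $g''$ is an independent copy of $g$. We have
\[
\|\nor g-\nor g'\|^2\le\frac{\|g-g'\|^2}{\|g\|\|g'\|}\le\frac{\|g-g'\|^2}2\Big(\frac1{\|g\|^2}+\frac1{\|g'\|^2}\Big).
\]
Using $\E\|g\|^2=b$, $\E\|g\|^{-2}=1/(b-1)$ and $\|u-u'\|^2=|1-z|^2+1-|z|^2$, we obtain
\begin{equation}\label{energy}
\E\|\nor g-\nor g'\|^2\le|1-z|^2+\frac b{b-1}(1-|z|^2)\le\frac b{b-1}\|u-u'\|^2 .
\end{equation}
For $b=1$ we use $|\nor g-\nor g'|\le2|g-g'|/|g|$ and $\E|g''|\,\E|g|^{-1}=\pi/2$ instead. These give
\begin{equation}\label{last}
\E|\nor g-\nor g'|\le2|1-z|+\pi\sqrt{1-|z|^2}\le4\|u-u'\|.
\end{equation}

A tensor product of two independent copies changes a real mean inner product $\mu$ into $\mu^2$. Since $1-\mu^2\le2(1-\mu)$, it at most doubles the mean squared distance. By \eqref{energy} and $\prod_{j\ge2}j^2/(j^2-1)=2$,
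\[
\E\|f_l(x)-f_l(y)\|^2\le2^{l+1}\|x-y\|^2=2^{l+2}(1-\rho).
\]
Now $1-h_l=\frac12\E|w_l(x)-w_l(y)|^2\le\E|w_l(x)-w_l(y)|$, so \eqref{last} gives the first bound.

In particular, $h_l(\rho)\ge1/2$ for $\rho\ge\rho_l=1-2^{-l-8}$. For $\rho<\rho_l$, write $\rho=\rho_l^t$ with $1\le t\le2^{l+9}(1-\rho)$. Jensen's inequality for a generating function gives $h_l(\rho)\ge h_l(\rho_l)^t\ge2^{-t}$, which proves the second bound.
\end{proof}

\begin{lemma}\label{decode}
Let $g=d\|x-y\|^2$. (a) For complex unit vectors with $\|x-y\|\le1$, the estimate of $\arg(x^*y)$ has mean squared error at most $Ke^{Kg}/(d^2n)$. (b) For real vectors, the estimate of $\|x-y\|^2$ satisfies the same bound.
\end{lemma}

\begin{proof}
(a) Write $x^*y=\rho e^{\ii\theta}$. Then $\rho\ge1/2$, $1-\rho\le g/(2d)$ and $|\theta|\le\pi/3$, so the final truncation cannot increase the error. Let $\alpha_l\in[0,\pi]$ be the angle between $\wh z_l$ and $e^{\ii2^l\theta}$. Call level $l$ bad if $\alpha_l\ge\pi/3$.

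Suppose that $|\wh\theta_{l-1}-\theta|<2^{-l}\cdot2\pi/3$, as holds for $l=0$. If level $l$ is not bad, one solution of the congruence lies at distance $2^{-l}\alpha_l$ from $\theta$, and hence at distance less than $2^{-l}\pi$ from $\wh\theta_{l-1}$. This solution is $\wh\theta_l$, and the supposition passes to the next level. If instead $l$ is the first bad level, the bounds $|\wh\theta_{l'}-\wh\theta_{l'-1}|\le2^{-l'}\pi$ give $|\wh\theta_{\bar l}-\theta|\le3\pi2^{-l}$. Writing $j=\bar l-l+1$, we conclude that
\begin{equation}\label{levels}
d^2\,\E(\wh\theta_{\bar l}-\theta)^2\le\E\alpha_{\bar l}^2+9\pi^2\sum_{l=0}^{\bar l}4^j\,\PP(l\text{ is bad}).
\end{equation}

The rounding is unbiased and independent across nodes, so $\E\wh z_l=h_le^{\ii2^l\theta}$. Also $\alpha_l\le\pi|\wh z_l-\E\wh z_l|/h_l$. Lemma~\ref{kernel} therefore gives
\begin{equation}\label{cheb}
\E\alpha_l^2\le K/(n_lh_l^2)\le Kj^2e^{Kg}/n .
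\end{equation}
This bounds the first term of \eqref{levels}. By Markov's inequality, it also bounds the total contribution of the levels with $2^{j/4}<2^{16}\sqrt g$ by $K(1+g)^6e^{Kg}/n$.

For the other levels, call a copy faulty if $|\overline{w_l(x)}w_l(y)-e^{\ii2^l\theta}|>1/4$. By Lemma~\ref{kernel}, this has probability at most $32(1-h_l)\le2^8\sqrt{g2^{-j}}$. Rounding changes each product by less than $0.03$. If fewer than $n_l/8$ copies are faulty, then $|\wh z_l-e^{\ii2^l\theta}|\le1/4+1/4+0.03<\sin(\pi/3)$, and the level is not bad. Hence
\[
\PP(l\text{ is bad})\le2^{n_l}\big(2^8\sqrt{g2^{-j}}\big)^{n_l/8}\le2^{-jn_l/32}\le8^{-j}2^{-n/(32j)}\le Kj8^{-j}/n .
\]
These levels contribute at most $K/n$ to \eqref{levels}.

(b) Before truncation, $\wh h$ is an average of $n$ independent bounded variables with mean $h=e^{-g/2}$. If $h<2/n$, then $|\log\wh h-\log h|\le1+g$ and $1\le2e^{g/2}/n$, which suffices. Otherwise, truncation does not increase $|\wh h-h|$. On the event $\wh h\ge h/2$ we have $|\log\wh h-\log h|\le2|\wh h-h|/h$. The complement has probability at most $K/(n^2h^4)$ by a fourth-moment bound, and there the error is at most $\log n$. Thus $\E(\log\wh h-\log h)^2\le Ke^{2g}/n$.
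\end{proof}

\subsection*{A.2 A lemma for the local estimators}

We work under the conditions of Theorem~\ref{upper}. Put $S=\kappa T$ and $S_\Phi=\tau\kappa_\Phi$. Assumption~\ref{A3} and the range of $\ve$ imply
\begin{equation}\label{sizes}
\max(p,m)\,T\le S,\qquad\max(p,m,\log s)\le\sqrt S,\qquad m/S\le\ve,\qquad1/S_\Phi\le\ve .
\end{equation}
Let $Q$ be an orthonormal basis of the column space of $(\Phi\otimes I_p)G$, and let $A_i=C_iG^\top Q$. Then $(\Phi\otimes I_p)GC_i^\top=QA_i^\top$, and all $r$ singular values of $A_i$ are of order $\sqrt{S_\Phi}$. For a suitable $K$, define
\begin{equation}\label{eta}
\eta^2=K\big\{S^{-1/2}+(\tau+\log s)/S_\Phi\big\}.
\end{equation}
Since $\kappa_\Phi\ge\kappa\ge K_0\log^2s$, we can make $\eta^2\log s$ smaller than any given constant by increasing $K_0$.

\begin{lemma}\label{local}
There is an event $\mathcal G$, determined by the data and of probability at least $1-\delta$, on which every $X_i$ has rank $r$, $\|X_i\|\le K\sqrt{S_\Phi}$ and $\|P_i-QQ^\top\|_F\le\eta$. For $i\ne j$, the matrix $\Delta_{ij}=X_i^\top Q_j-A_iQ^\top Q_j$ satisfies $\E[\|\Delta_{ij}\|_F^21_{\mathcal G}]\le K\ve S_\Phi$.
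\end{lemma}

\begin{proof}
Each bound below that involves $x\ge1$ holds with probability at least $1-Ke^{-x}$. By Assumption~\ref{A2}, the noise is the image of an independent sub-Gaussian sequence $\xi$ under an operator of norm at most $a$. We use two consequences.

First, consider a form that is linear in the noise and in each of at most four unit vectors, and whose noise coefficients always have Euclidean norm at most one. A union bound over $1/8$-nets bounds its supremum by $K\sqrt{D+x}$, where $D$ is the sum of the dimensions of the vectors. We call this the net bound.

Second, the Hanson--Wright inequality \citep{rv} states that $|\xi^\top A\xi-\E\xi^\top A\xi|\le K(\|A\|_F\sqrt x+\|A\|x)$. Applied on a net, it shows that $\sum_tE_{it}E_{it}^\top$ is within $K\{\sqrt{mT(p+x)}+p+x\}$ of its mean, which is a multiple of $I_p$.

Let $U$ and $V_i$ be the projectors onto the column spaces of $R$ and $C_i$. Put $u_i=\|\wh U_i-U\|$ and $v_i=\|\wh V_i-V_i\|$. The signal part of $\sum_tY_{it}Y_{it}^\top$ has $k$ nonzero eigenvalues, all of order $S$. The cross terms are at most $K\sqrt{S(p+x)}$ by the net bound. By the theorem of \citet{davis}, $u_i$ is at most twice the norm of the centered perturbation divided by the smallest of these eigenvalues. The same reasoning applies to $v_i$. Using \eqref{sizes} and $u_i,v_i\le1$, we get
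\begin{equation}\label{uv}
u_i^2\le K(p+x)/S,\qquad v_i^2\le K(m+x)/S .
\end{equation}

Write $\Pi=\Phi\otimes U$ and $\Pi_i=\Phi\otimes\wh U_i$, so that
\begin{equation}\label{Xsplit}
X_i=\Pi_iQA_i^\top\wh V_i+\Pi_i\cE_i\wh V_i .
\end{equation}
The first term is within $K\sqrt{S_\Phi}(u_i+v_i)$ of $QA_i^\top$. The second equals
\[
\Pi\cE_iV_i+(\Pi_i-\Pi)\cE_i\wh V_i+\Pi\cE_i(\wh V_i-V_i).
\]
The net bound gives $\|\Pi\cE_iV_i\|\le K\sqrt{\tau+x}$. It also gives $\sup(z\otimes b)^\top\cE_iv\le K\sqrt{\tau+p+m+x}$, where the supremum is over unit vectors with $z$ in the range of $\Phi$. Expanding the $p\times p$ and $m\times m$ factors into at most $2k$ and $2r$ terms of rank one, we obtain
\[
\|X_i-QA_i^\top\|\le K\sqrt{\tau+x}+K(u_i+v_i)\big\{\sqrt{S_\Phi}+\sqrt{\tau+p+m+x}\big\}.
\]
Take $x=\log(Ks/\delta)$, and let $\mathcal G$ be the event that these bounds hold for all $i$. By \eqref{sizes} and \eqref{uv}, the right side is at most $c\eta\sqrt{S_\Phi}$, where $c$ can be made small through the constant in \eqref{eta}. Since $\|(I-P_i)QA_i^\top\|\le\|X_i-QA_i^\top\|$, the first assertions follow.

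On $\mathcal G$ we have $\Pi_jQ_j=Q_j$, and always $\Pi Q=Q$. As $I-\Pi_i$ is a projector,
\[
\|Q^\top(I-\Pi_i)Q_j\|\le\|(\Pi-\Pi_i)Q\|\,\|(\Pi_j-\Pi_i)Q_j\|\le u_i(u_i+u_j).
\]
From \eqref{Xsplit},
\begin{align*}
\Delta_{ij}={}&(\wh V_i-V_i)A_iQ^\top Q_j-\wh V_iA_iQ^\top(I-\Pi_i)Q_j\\
&+V_i\cE_i^\top Q_j+(\wh V_i-V_i)\cE_i^\top Q_j+\wh V_i\cE_i^\top(\Pi_i-\Pi_j)Q_j .
\end{align*}
The last term has norm at most $2k(u_i+u_j)t_{ij}$, where $t_{ij}=\sup v^\top\cE_i^\top(\Phi\otimes bb'^\top)Q_jw$ over unit vectors $v,b,b',w$. The matrix $Q_j$ is independent of $\cE_i$. Conditionally on $Q_j$, the net bound gives
\[
\|V_i\cE_i^\top Q_j\|^2\le Kx,\qquad\|\cE_i^\top Q_j\|^2\le K(m+x),\qquad t_{ij}^2\le K(p+m+x).
\]
We integrate these tail bounds and \eqref{uv}, and apply the Cauchy--Schwarz inequality to the products. The result is
\[
\E[\|\Delta_{ij}\|_F^21_{\mathcal G}]\le K\Big\{S_\Phi\Big(\frac mS+\frac{p^2}{S^2}\Big)+1+\frac{m^2}S+\frac{p(p+m)}S\Big\}\le K\ve S_\Phi,
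\]
where the last step uses \eqref{sizes}.
\end{proof}

\subsection*{A.3 A proposition and lemmas for the lower bounds}

We use the following result of \citet[inequality (10) and Theorems 4--5]{hadar}.

\begin{proposition}\label{hlps}
Let two parties hold the first and second coordinates, respectively, of finitely many independent pairs of standard normal variables with correlation $\varrho$. Fix an interactive protocol that exchanges at most $B$ bits. Let $\PP_\varrho$ be the joint law of its transcript and the second party's input. Then $\operatorname{KL}(\PP_\varrho\|\PP_0)\le\varrho^2B$.
\end{proposition}

In this subsection the noise is i.i.d.\ $\mathcal N(0,1)$. Fix $R$ and $C_0$ with $R^\top R=pI_k$ and $C_0^\top C_0=mI_r$. We set $C_i=C_0$ for $i>s_0=\lfloor s/2\rfloor$ and vary the first $s_0\ge s/3$ blocks, which we call free. Part (b) of the next lemma is a form of Assouad's argument.

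\begin{lemma}\label{assouad}
(a) If two such matrices $C,C'$ satisfy Assumption~\ref{A1}(a), then $\D^2(C,C')\ge c\|C-C'\|_F^2/q$.

(b) Let $C^\nu$, $\nu\in\{-1,1\}^D$, satisfy $\D^2(C^\nu,C^{\nu'})\ge\omega H(\nu,\nu')$, where $H$ is the fraction of coordinates that differ. Suppose that changing one coordinate of $\nu$ changes the law of $\wh C$ by at most $1/10$ in total variation. Then $\PP_\nu\{\D^2(\wh C,C^\nu)\ge\omega/40\}\ge0.38$ for some $\nu$.
\end{lemma}

\begin{proof}
(a) Let $CZ$ be the projection of $C'$ onto the column space of $C$. Then $\|C'-CZ\|_F\le K\sqrt q\,\D(C,C')$. The common blocks give $\|C'-CZ\|_F\ge\sqrt{q/2}\,\|I-Z\|_F$. Combine these with $\|C'-C\|_F\le\|C'-CZ\|_F+\|C\|\|I-Z\|_F$.

(b) Draw $\nu$ uniformly, and let $\wh\nu$ minimize $\D(\wh C,C^{\wh\nu})$. Each coordinate of $\wh\nu$ is wrong with probability at least $0.45$. Hence $\PP\{H(\wh\nu,\nu)\ge0.1\}\ge0.35/0.9>0.38$. Finally, $\D(\wh C,C^\nu)\ge\D(C^{\wh\nu},C^\nu)/2$.
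\end{proof}

\begin{lemma}\label{lower}
Let $r\ge2$, let Assumptions~\ref{A3}--\ref{A4} hold, and consider a star or blackboard protocol with $B$ bits. In each of the following cases, some loadings satisfying Assumption~\ref{A1}(a) have $\PP\{\D^2(\wh C,C)>\ve\}\ge0.38$.
\begin{enumerate}
\item[(a)] $\ve\le c/(pT\lambda)$.
\item[(b)] $\ve\le c$, and the total number of bits is at most $cq\log(1/\ve)$.
\item[(c)] $B\ge1$, and $\ve\le c/(\kappa_1+\dots+\kappa_\tau+B\kappa_{\tau+1}^2)$ for some $\tau\ge0$ with $\kappa_{\tau+1}\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start with all blocks equal to $C_0$, and add a vector $z\in[-1/2,1/2]^D$, $D=s_0m$, to the first column of the free blocks. Assumption~\ref{A1}(a) continues to hold. Take $z=\sigma\nu$ with $\sigma=c'/\sqrt{pT\lambda}$. For neighboring $\nu$, the joint laws of the factors and data have divergence $2\sigma^2\E\|Ge_1\|^2=2\sigma^2pkT\lambda$. For small $c'$, Pinsker's inequality and Lemma~\ref{assouad} apply with $\omega\asymp\sigma^2$.

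(b) Now draw $z$ uniformly from the cube, and fix the randomness of the protocol. With $B'$ bits in total there are at most $2^{B'}$ outputs. By Lemma~\ref{assouad}(a), the set of $z$ for which a given output has loss at most $\ve$ has diameter at most $K\sqrt{D\ve}$. Its volume is therefore at most $(K\ve)^{D/2}$. The probability of success is at most $2^{B'}(K\ve)^{D/2}$, which is below $1/2$ because $D\ge q/3$.

(c) Let $O_\theta$ be the rotation through $\theta$ in the first two coordinates of $\mathbb R^r$. On the free blocks take $C_i^\nu=C_0O_{\nu_i\theta}^\top$, where
\[
\theta=c'(\kappa_1+\dots+\kappa_\tau+B\kappa_{\tau+1}^2)^{-1/2}.
\]
Two different blocks are at squared distance $8m\sin^2\theta$. Lemma~\ref{assouad}(a) thus gives the separation condition with $\omega\asymp\theta^2$. It remains to bound the effect of changing one sign $\nu_i$.

Transform time to the eigenbasis of $\Gamma$, which preserves the law of the noise. Then $F_t=\sqrt{\gamma_t}Z_t$ for independent standard Gaussian matrices $Z_t$. Up to independent pure noise, the data of node $i$ consist of
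\[
R^\top Y_{it}C_0/\sqrt{pm}=\sqrt{\kappa_t}\,Z_tO_{\nu_i\theta}+\text{standard Gaussian noise}.
\]
Only the first two columns involve $\nu_i$. In a given row, regard the first two entries of $Z_t$ as a complex number $z$. Regard those of the displayed matrix, divided by $\sqrt{1+\kappa_t}$, as a complex number $y$. Then $(y,z)$ is a circular complex Gaussian pair with correlation $\rho_te^{\ii\nu_i\theta}$, where $\rho_t^2=\kappa_t/(1+\kappa_t)$. These pairs are independent.

We change the sign in two steps. First change it for $t\le\tau$. The divergence between the joint laws of the factors and all data is $4k\sin^2\theta\sum_{t\le\tau}\kappa_t\le4kc'^2$.

For $t>\tau$, put $b_t=\rho_t\cos\theta$. The pair can be generated as
\begin{equation}\label{shift}
y=\sqrt{b_t}\,g+\ii\sqrt{1-b_t}\,y',\qquad z=\sqrt{b_t}\,g+\sqrt{1-b_t}\,z'.
\end{equation}
Here $g,y',z'$ have standard normal real and imaginary parts, and $g$ is independent of $(y',z')$. The real parts of $(y',z')$ and their imaginary parts form two independent pairs, each with correlation $\nu_i\varrho_t$, where
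\[
\varrho_t=\frac{\rho_t\sin\theta}{1-b_t}\le\frac\theta{1-\rho_t}\le2(1+\kappa_t)\theta\le\varrho:=4\kappa_{\tau+1}\theta\le\frac{4c'}{\sqrt B}.
\]

Suppose that two parties hold normal pairs with correlation $\nu_i\varrho$. The first party can lower this to $\nu_i\varrho_t$ by mixing in independent noise, without knowing $\nu_i$. They apply \eqref{shift}, drawing $g$ and all remaining variables from shared randomness. The first party now has the data of node $i$. The second has the factors, and so can simulate all other nodes and the server. They run the protocol by exchanging at most $B$ bits, and the second party obtains $\wh C$.

Apply Proposition~\ref{hlps} conditionally on all auxiliary randomness, once with $\varrho$ and once with $-\varrho$. By Pinsker's inequality, each law of $\wh C$ is within $\varrho\sqrt{B/2}\le3c'$ in total variation of its law at correlation zero. For small $c'$, the two steps together change the law of $\wh C$ by at most $1/10$. Lemma~\ref{assouad}(b) completes the proof.
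\end{proof}

\subsection*{A.4 Proof of Theorem \ref{sketch}}

The message length follows from $\sum_ln_l\le97(\bar l+1)+2n$.

We need a standard perturbation bound. If $A=OH$ and $A'=O'H'$ are polar decompositions of $N\times r$ matrices, then
\[
\operatorname{tr}\{(A-A')^\top(O-O')\}=\tfrac12\operatorname{tr}\{(H+H')(O-O')^\top(O-O')\}.
\]
Hence $\|O-O'\|_F\le2\|A-A'\|_F/\sigma_r(A)$, where $\sigma_r$ is the $r$-th singular value.

Put $\chi_i=\|(P_i-P)\Omega\|_F$. Then $\chi_i^2$ is a weighted sum of chi-squared variables with $r$ degrees of freedom, and the weights sum to at most $\eta^2$. Jensen's inequality gives
\begin{equation}\label{mgf}
\E\exp\{\chi_i^2/(4\eta^2)\}\le2^{r/2}.
\end{equation}
The variable $\sigma_r(P\Omega)$ is distributed as the smallest singular value of an $r\times r$ Gaussian matrix. Choose $c_0$ so that it is at least $c_0$ with probability $1-\delta/2$, and define
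\[
\mathcal A=\{\sigma_r(P\Omega)\ge c_0,\ \max_i\chi_i\le c_0/8\}.
\]
By \eqref{mgf}, a union bound and $\eta^2\log s\le c$, we have $\PP(\mathcal A)\ge1-\delta$. Comparing $Q_i$ and $Q_j$ with the polar factor of $P\Omega$, we find on $\mathcal A$ that
\[
\|Q_i-Q_j\|_F\le2(\chi_i+\chi_j)/c_0\le1/2 .
\]

Conditionally on such an $\Omega$, Lemma~\ref{decode} applies to every distance and phase in \eqref{ident}. The tangent is bounded and Lipschitz on $[-\pi/3,\pi/3]$, and the entries of $M_{ij}$ lie in $[-1,1]$. Therefore
\[
\E\big[\|\wh M_{ij}-M_{ij}\|_F^2\mid\Omega\big]\le\frac K{d^2n}\exp\{Kd(\chi_i^2+\chi_j^2)\}.
\]
Since $d\eta^2\le c$, the exponential has bounded expectation by \eqref{mgf} and the Cauchy--Schwarz inequality. \qed

\subsection*{A.5 Proof of Theorem \ref{upper}}

Take $\eta$ from \eqref{eta} and $c$ from Theorem~\ref{sketch}. Let $d\ge1$ be the largest power of two not exceeding $\min(c\eta^{-2},\ve^{-1/2})$, and let $n=\lceil1/(d^2\ve)\rceil$. By \eqref{sizes} and $S_\Phi\ge\log^2s$,
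\[
n\le K\Big(1+\frac{\eta^4}\ve\Big)\le K\Big(1+\frac1{S\ve}+\frac1{\kappa_\Phi^2\ve}+\frac{\log^2s}{S_\Phi^2\ve}\Big)\le K\Big(1+\frac1{\kappa_\Phi^2\ve}\Big).
\]
In Step 3, round the entries of $L_i$ to multiples of $\{\ve S_\Phi/(mr)\}^{1/2}$. Send zero instead if $\|X_i\|$ exceeds the bound in Lemma~\ref{local}. The message is an integer point in a ball of radius $K\sqrt{mr/\ve}$ in $\mathbb R^{mr}$, and there are at most $(K/\ve)^{mr/2}$ such points. Since also $\log d\le\log(1/\ve)$, the message length is as claimed. On $\mathcal G$ we have $\|\wh L_i-L_i\|_F^2\le\ve S_\Phi$.

For the error bound we may assume that $\ve$ is below a small constant, because $\D^2\le2r$. Apply Theorem~\ref{sketch} conditionally on the data, and work on $\mathcal G\cap\mathcal A$. Put $H_j=Q^\top Q_j$, whose singular values lie in $[1/2,1]$. By definition, $L_iM_{ij}=A_iH_j+\Delta_{ij}$. For $i\ge2$,
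\[
\wh C_i-A_iH_1=\wh L_i(\wh M_{i1}-M_{i1})+(\wh L_i-L_i)M_{i1}+\Delta_{i1}.
\]
Theorem~\ref{sketch} and Lemma~\ref{local} give $\E[\|\wh C_i-A_iH_1\|_F^21_{\mathcal G\cap\mathcal A}]\le K\ve S_\Phi$.

For $i=1$, note that $\|M_{32}-I\|\le1/2$. Thus $Z=M_{32}^{-1}M_{31}$ has norm at most 2. The equation $L_3M_{32}Z=L_3M_{31}$ gives
\[
A_3(H_2Z-H_1)=\Delta_{31}-\Delta_{32}Z .
\]
Also $L_1M_{12}Z-A_1H_1=A_1(H_2Z-H_1)+\Delta_{12}Z$. The singular values of $A_1$ and $A_3$ have the same order, so
\[
\|L_1M_{12}Z-A_1H_1\|_F\le K(\|\Delta_{12}\|_F+\|\Delta_{31}\|_F+\|\Delta_{32}\|_F).
\]

By Markov's inequality, the following bounds hold outside a further event of probability $\delta$. The last display is at most $K\sqrt{\ve S_\Phi}$. The errors of $\wh M_{12}$, $\wh M_{32}$ and $\wh M_{31}$ are at most $K\sqrt\ve\le1/4$. The squared errors of the blocks $i\ge2$ sum to at most $K\ve sS_\Phi$. Consequently,
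\[
\|\wh C-CG^\top QH_1\|_F^2\le K\ve sS_\Phi .
\]
The matrix $CG^\top QH_1$ has the same column space as $C$, and its $r$-th singular value is at least $c\sqrt{sS_\Phi}$. Hence $\wh C$ has rank $r$ and $\D^2(\wh C,C)\le K\ve$. The failure probability is at most $3\delta$, and we replace $\delta$ by $\delta/3$.

On a blackboard, only nodes 1, 2 and 3 post their sketches. Every other node $i$ computes $\wh M_{i1}$ itself, truncates its entries to $[-1,1]$, and posts them to precision $\sqrt\ve$. All nodes post $\wh L_i$. The error analysis is unchanged, and the total length is as claimed. \qed

\subsection*{A.6 Proof of Theorem \ref{complexity}}

The upper bounds follow from Theorem~\ref{upper} with $\Phi=I_T$, $\delta=1/4$, and $\ve/K$ in place of $\ve$.

For the lower bounds, draw the factors as in Assumption~\ref{A4} with $\Gamma=\lambda I_T$. Since $T\ge K_0$, Assumption~\ref{A1}(b) holds with probability at least $0.95$. A protocol that meets the definition of $B_{\rm star}(\ve)$ or $B_{\rm board}(\ve)$ then fails with probability at most $0.30$, for all admissible loadings. So none of the cases in Lemma~\ref{lower} can occur.

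Case (a) gives the final assertion of the theorem. Case (b) gives $sB_{\rm star}(\ve)\ge cq\log(1/\ve)$ and $B_{\rm board}(\ve)\ge cq\log(1/\ve)$. In particular, both are at least one. Case (c) with $\tau=0$ shows that both are at least $c/(\kappa^2\ve)$. \qed

\subsection*{A.7 Proof of Theorem \ref{linear}}

Take $\Gamma=\lambda I_T$ and the family $C^\nu$ from Lemma~\ref{lower}(c), now with $\theta=c'/\sqrt{\kappa n}$. The matrix $R$ and the column spaces of the blocks do not depend on $\nu$, so neither do the functionals. Condition on the functionals, and orthonormalize those of each node.

Given the factors, changing $\nu_i$ affects only the mean of the Gaussian message of node $i$. Over the random factors, the change in the mean of its full data has a covariance matrix of operator norm $4\kappa\sin^2\theta$. The expected divergence between the two laws of the messages is therefore at most $2n\kappa\theta^2=2c'^2$. By Lemma~\ref{assouad}, the loss is at least $c/(\kappa n)$ with probability at least $0.38$ for some $\nu$. As in Section~A.6, this forces $\ve\ge c/(\kappa n)$. \qed

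\subsection*{A.8 Proof of Theorem \ref{spectrum}}

Write $S_\tau=\kappa_1+\dots+\kappa_\tau$, so that $S_T=\kappa T$. Lemma~\ref{lower}(a) gives $\ve_\Gamma(B)\ge c/(pT\lambda)$. Let $\tau$ attain the minimum in \eqref{J}. If $\kappa_{\tau+1}\ge1$, Lemma~\ref{lower}(c) gives $\ve_\Gamma(B)\ge c/J(B)$. Otherwise $J(B)\ge S_\tau\ge S_T-T\ge S_T/2$, so that $1/J(B)\le2/(pT\lambda)$. This proves the lower bound.

For the upper bound, let $\tau_0\ge1$ be the smallest index with $S_{\tau_0}\ge B\kappa_{\tau_0+1}^2$. Evaluating \eqref{J} at $\tau_0$ and at $\tau_0-1$ gives $J(B)\le2S_{\tau_0}$ and $J(B)\le2B\kappa_{\tau_0}^2$. Put $\bar r=\max(k,r)$ and $\tau=\max(\tau_0,\bar r)$. Let $\Phi$ project onto the top $\tau$ eigenvectors of $\Gamma$, and set $\kappa_\Phi=S_\tau/\tau$. Then $\kappa_\Phi\ge\kappa$ and $\kappa_\Phi\ge\kappa_{\tau_0}/\bar r$, so
\begin{equation}\label{Jbound}
J(B)\le2\tau\kappa_\Phi,\qquad J(B)\le KB\kappa_\Phi^2 .
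\end{equation}

We check that Assumption~\ref{A1}(b) and the strength condition hold with probability at least $7/8$, after enlarging the constant $a$. In the eigenbasis of $\Gamma$, each of the three matrices involved is a constant multiple of $\sum_t\pi_tZ_t^\top Z_t$ or $\sum_t\pi_tZ_tZ_t^\top$. Here the $Z_t$ are independent standard Gaussian matrices, and the weights are nonincreasing, sum to one, and satisfy $\pi_{\bar r}\ge\pi_1/a$.

Markov's inequality bounds the largest eigenvalue. For the smallest, suppose first that $\pi_1$ is below a small constant. The entries then have variance at most $K\pi_1$, so the matrix is close to its mean, $kI_r$ or $rI_k$, with high probability. Otherwise, the matrix dominates a constant multiple of the unweighted sum over $t\le\bar r$, which is a nonsingular Wishart matrix with fixed parameters. This proves the claim.

Now condition on such factors, and apply Theorem~\ref{upper} with $\delta=1/8$ and
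\[
\ve=K_1\{1/(pT\lambda)+1/J(B)\},\qquad K_1\ge2 .
\]
By \eqref{Jbound}, $\ve\ge1/(\tau\kappa_\Phi)$. Both $pT\lambda$ and $J(B)$ are at least $\kappa$, so $\ve\le1/2$ when $K_0$ is large. Each node sends at most $K\{m\log(pT\lambda)+B/K_1\}$ bits. This is at most $B$ when $K_1$ and the constant in the condition on $B$ are large enough. The total failure probability is at most $1/4$, so $\ve_\Gamma(B)\le K\ve$. \qed

\end{document}
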